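# Stratified Reweighted Gradient Descent and the Limits of Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling and shuffling speed up SGD by changing only which component is used next and with what weight. We determine how much can be gained in this way on high-dimensional, smooth, strongly convex finite sums. Let $s_1,\dots,s_n$ bound the norms of the component gradients at the minimizer, and let $\kappa$ be the ratio of the average smoothness to the strong convexity $\mu$. For every possible profile $s$, after a burn-in of $\tilde O(n+\kappa)$ steps, the minimax squared error at step $T$ is, up to universal constants,
$$\frac1{\mu^2n^2}\ \min_{T_1+\dots+T_n=T}\ \sum_{i=1}^n s_i^2\min\Big\{\frac1{T_i},\frac{\kappa}{T_i^2}\Big\}.$$
The lower bound covers all choices of indices, all nonnegative step sizes and all output rules. The upper bound is attained by one algorithm, which learns the profile, evaluates one gradient per step and stores $O(n)$ extra scalars. Sampling in proportion to the gradient norms is optimal until some component has been visited about $\kappa$ times. After $\kappa$ epochs, the right frequencies are proportional to the $2/3$ power of the norms.

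## 1 Introduction

Consider the minimization of an average of $n$ functions,
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
under three conditions.

**Assumption 1.** $F$ is $\mu$-strongly convex.

**Assumption 2.** Every $f_i$ is convex and differentiable.

**Assumption 3.** Every $f_i$ is $L_i$-smooth, that is, $\nabla f_i$ is $L_i$-Lipschitz.

Write $L=\frac1n\sum_iL_i$ and $\kappa=L/\mu$. The constants $\mu$ and $L_i$ are known, and the $L_i$ may all be taken equal.

Let $x^*$ be the minimizer. We call the vector of norms $s_i=\|\nabla f_i(x^*)\|$ the *profile*. These gradients sum to zero, so every profile is *balanced*: $\max_is_i\le\frac12\sum_is_i$. Three of its means will appear:
$$\sigma^2=\frac1n\sum_is_i^2\ \ \ge\ \ \sigma_*^2=\Big(\frac1n\sum_is_i\Big)^2\ \ \ge\ \ \sigma_{2/3}^2=\Big(\frac1n\sum_is_i^{2/3}\Big)^3 .$$

Control variate methods such as SVRG and SAGA solve (1) at a linear rate [1, 2], at the cost of extra gradient evaluations or a table of $n$ vectors. A large literature avoids these costs by keeping the plain update
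$$x_{k+1}=x_k-\gamma_k\nabla f_{i_k}(x_k),\qquad\gamma_k\ge0,\tag{2}$$
and choosing $i_k$ and $\gamma_k$ well. Its baseline is uniform independent sampling, whose squared error after $T$ steps is of order $\sigma^2/(\mu^2T)$ [3].

One line of work changes how often each component is used. The sampling distribution was first fixed in advance [4, 5] and later learned online [6, 7]. The SRG algorithm of El Hanchi and Stephens [8] learns it from a table of $n$ gradient norms and provably replaces $\sigma^2$ by $\sigma_*^2$. The rate remains $1/T$.

A second line changes the order. Random reshuffling eventually converges at the rate $1/T^2$ [9, 10]. The sharpest analysis, due to Liu [11], gives $\frac{\sigma^2}{\mu^2}\min\{1/T,\,n\kappa/T^2\}$ up to logarithms. Herding finds better orders, with guarantees that depend on the dimension [12, 13]. Components with large $L_i$ can also be duplicated before shuffling [14]. These methods do not exploit an uneven profile, so their guarantees and that of SRG are incomparable.

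Less is known about what is impossible. Oracle lower bounds [15] allow control variates and so cannot detect the limits of (2). Lower bounds for shuffling [11, 16, 17] and for arbitrary permutations [13, 18] assume a constant step size and equal visit counts; see the survey [19]. They do not apply to importance sampling, where each index has its own frequency and its own step size.

This leaves two questions. *For a given profile, what is the smallest error that any choice of samples, order and weights can guarantee? Can a method as cheap as SRG reach it without knowing the profile?*

**Contributions.** Both answers involve
$$\mathcal E_T(s):=\frac1{\mu^2n^2}\ \min_{T_i\ge0,\ \sum_iT_i=T}\ \sum_{i:\,s_i>0}s_i^2\min\Big\{\frac1{T_i},\frac\kappa{T_i^2}\Big\},\tag{3}$$
where the real number $T_i$ plays the role of the number of visits to component $i$.

- We introduce stratified SRG, built on a sampling scheme that contains both importance sampling and random reshuffling. It uses one gradient and $O(\log n)$ extra operations per step, and $O(n)$ extra memory.
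- Without knowing $s$, it reaches error $O(\mathcal E_T(s))$ plus an exponentially small term. There are no logarithmic factors.
- For every balanced profile and $d\ge4n+4$, no method of the form (2) does better. This holds even if the method sees all $n$ gradients at every iterate, takes arbitrarily long steps and post-processes its trajectory in any way. The bound persists when all $L_i$ must be equal, provided half of the $s_i$ are at least $\sigma/\sqrt n$.
- Consequently, $\sigma_*^2/(\mu^2T)$ cannot be improved while $n\le T\le\kappa\sum_is_i/\max_is_i$. For $T\ge n\kappa$ the optimal error is of order $n\kappa\sigma_{2/3}^2/(\mu^2T^2)$, which is below the reshuffling guarantee by a factor of up to order $n^2$.

## 2 Algorithm

The method runs in blocks of $M$ steps. A block uses a distribution $p$ computed from a table $a\in\mathbb R_+^n$ of estimated gradient norms. For $a\ne0$, define
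$$m_i=\min\big\{a_i/\lambda,\ (a_i/\lambda)^{2/3}\big\},\qquad\lambda>0\text{ chosen so that }\textstyle\sum_im_i=M.\tag{4}$$
The sum decreases continuously from $\infty$ to $0$ as $\lambda$ grows, so $\lambda$ is unique. We fix
$$\pi_i=\frac{L+L_i}{2nL},\qquad\delta=\frac{2^{-16}}L,\qquad\nu=\delta\mu,\qquad M_0=\lceil4n\nu\rceil,$$
and put $m=M\pi$ if $a=0$. Numerical constants are not optimized.

> **Algorithm 1: one block of stratified SRG**
>
> **Input:** iterate $x$, table $a$, integer $M\ge M_0$.
>
> 1. Set $p=\frac12(\pi+m/M)$. Partition $[0,1)$ into intervals $I_1,\dots,I_n$ of lengths $p_1,\dots,p_n$.
> 2. For $k=1,\dots,M$, independently draw $U_k$ uniformly from the stratum $[\frac{k-1}M,\frac kM)$. Let $i_k$ be the index with $U_k\in I_{i_k}$, and let $t_k\in[0,1)$ be the relative position of $U_k$ in that interval.
> 3. Go through the draws in increasing order of $t_k$. For each, with $i=i_k$:
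>    - evaluate $\nabla f_i(x)$;
>    - with probability $\nu/(Mp_i)$, independently, record its norm;
>    - update $x\leftarrow x-\frac{\delta}{nMp_i}\nabla f_i(x)$.
> 4. Replace each $a_i$ by the last norm recorded for $i$, if there is one.

Since $p_i\ge1/(4n)$, the recording probability is at most one.

With $M=1$, steps 2 and 3 perform an ordinary importance sampling step. With $M=n$ and $p$ uniform, they perform an epoch of random reshuffling. In general, a component with $Mp_i\ll1$ is visited as if by independent sampling, while the visits to a component with $Mp_i\gg1$ are spread evenly through the block. This is reflected in the noise of a block, which we will measure by
$$V_M(w,p)=\frac1{n^2}\sum_i\|w_i\|^2\,\psi(Mp_i),\qquad\psi(u)=\min\Big\{\frac1u,\frac1{u^2}\Big\}.$$
Here the $w_i$ are scalars or vectors, and terms with $w_i=0$ are omitted. With $\mathcal V_M(w)=\min_pV_M(w,p)$, definition (3) becomes
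$$\mathcal E_T(s)=\mathcal V_{T/\kappa}(s)/(\mu L).\tag{5}$$

The table of norms and the coin that equalizes its refresh rates come from SRG [8]. Mixing with the smoothness constants follows [4], and the draws $U_k$ are those of stratified resampling [20]. The additional ingredients are the ordering by $t_k$ and the allocation (4).

## 3 Implementation

We adapt the augmented search tree of [8]. Extracting a root or solving a cubic counts as one operation.

**Proposition 1.** *Apart from evaluating gradients and their norms and updating $x$, Algorithm 1 needs $O(n)$ memory and $O(\log n)$ amortized operations per step.*

*Proof.* Keep the indices in a balanced tree keyed by $a_i$. Each node stores the subtree sums of $a_i$, $a_i^{2/3}$ and $\pi_i$.

While descending the tree, we can evaluate $\sum_im_i$ with $\lambda$ equal to the current key. One descent therefore locates $\lambda$ among the keys, and $\lambda^{-1/3}$ then solves a cubic. Lay out the intervals $I_i$ in key order. Their endpoints are linear combinations of prefix sums, so one further descent converts $U_k$ into $(i_k,t_k)$.

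If $M\le n$, make all draws and sort them. If $M>n$, first draw from the at most $n$ strata that meet more than one interval. Within each $I_i$, the draws are already ordered by stratum, so the remaining ones can be generated on demand. A heap merges these $n$ streams.

Finally, at most $\min\{M,n\}$ keys change in step 4. ∎

## 4 Convergence analysis

### 4.1 Bounding the suboptimality of $p$

We first check that (4) is nearly optimal for the table.

**Lemma 1.** *Let $a\ne0$, let $M>0$ be real, and let $m,\lambda$ be given by (4). Then $a_i^2\psi(m_i)=\lambda^2m_i$ whenever $a_i>0$, and*
$$\frac{\lambda^2M}{2n^2}\le\mathcal V_M(a)\le V_M(a,m/M)=\frac{\lambda^2M}{n^2}.$$

*Proof.* The identity is immediate in each of the cases $a_i\le\lambda$ and $a_i>\lambda$. It gives the upper bound.

For any distribution $q$, put $u_i=Mq_i/m_i$ on the support of $a$. Since $\psi(um)\ge\psi(u)\psi(m)$,
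$$n^2V_M(a,q)\ge\lambda^2\sum_im_i\psi(u_i)\ge\lambda^2\sum_i\frac{m_i}{u_i+u_i^2}\ge\frac{\lambda^2M}2.$$
The last step is Jensen's inequality: $1/(u+u^2)$ is convex and decreasing, and $\sum_im_iu_i\le M$. ∎

Define $\|w\|_\pi^2=\sum_i\|w_i\|^2/(n^2\pi_i)$, and let $E=\|a-s\|_\pi^2$ be the error of the table. Since $\psi(u)\le1/u$,
$$V_M(w,q)\le2\|w\|_\pi^2\qquad\text{whenever }q\ge\pi/2\text{ and }M\ge1.\tag{6}$$

**Proposition 2.** *The distribution used in Algorithm 1 satisfies $V_M(a,p)\le64\,\mathcal V_M(s)+32E$.*

*Proof.* Assume $a\ne0$, the other case being trivial. From $Mp\ge m/2$, $\psi(u/2)\le4\psi(u)$ and Lemma 1, we get $V_M(a,p)\le8\mathcal V_M(a)$. Let $q$ attain $\mathcal V_M(s)$ and put $\bar q=(q+\pi)/2$. By (6),
$$\mathcal V_M(a)\le2V_M(s,\bar q)+2V_M(a-s,\bar q)\le8\mathcal V_M(s)+4E.\qquad∎$$

### 4.2 Useful lemmas

The next three lemmas are proved in Appendix B. The first shows that $V_M$ controls every partial sum within a block.

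**Lemma 2.** *Let $w_1,\dots,w_n$ be vectors with mean $\bar w$. For $\tau\in[0,1]$, put $X_k(\tau)=\frac{w_{i_k}}{nMp_{i_k}}\mathbf 1\{t_k<\tau\}$. Then*
$$\sum_k\mathbb EX_k(\tau)=\tau\bar w,\qquad\sum_k\mathbb E\|X_k(\tau)-\mathbb EX_k(\tau)\|^2\le2V_M(w,p),\qquad\mathbb E\|X_k(\tau)\|^2\le V_M(w,p).$$

Now let a block take $(x,a)$ to $(x^+,a^+)$, with expectations conditional on $(x,a)$. Write $E^+$ for the error of $a^+$, and set
$$D=F(x)-F(x^*),\qquad G=\|\nabla F(x)\|^2+2V_M\big((\nabla f_i(x))_i,\,p\big).$$

**Lemma 3.** $\ \mathbb E\|x^+-x^*\|^2\le\|x-x^*\|^2-2\delta D+3\delta^2G.$

**Lemma 4.** $\ \mathbb E[E^+]\le(1-\nu/2)E+\nu\,(8LD+64L^2\delta^2G).$

### 4.3 Main results

As in [8], we combine the two errors in a Lyapunov function:
$$\Psi=\|x-x^*\|^2+\frac E{16\mu L}.$$
Below, $c$ and $C$ are positive universal constants whose values may change between statements. The proofs are in Appendices B and C.

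**Theorem 1.** *Under Assumptions 1–3, every block of size $M\ge M_0$ satisfies*
$$\mathbb E\Psi^+\le(1-\nu/4)\Psi+1536\,\delta^2\,\mathcal V_M(s).$$

Let a *stage* consist of $B=\lceil12/\nu\rceil$ blocks of equal size. Note that $BM_0=O(n+\kappa)$. Given a budget $T\ge4BM_0$, start from $a=0$ and run $\lfloor T/(2BM_0)\rfloor$ stages with block size $M_0$. Then run one stage for each of the sizes $M_0,2M_0,4M_0,\dots$ not exceeding $T/(4B)$.

**Corollary 1.** *This schedule evaluates at most $T$ gradients, and its last iterate $\hat x$ satisfies*
$$\mathbb E\|\hat x-x^*\|^2\le C\,\mathcal E_T(s)+e^{-cT/(n+\kappa)}\Big(\|x_0-x^*\|^2+\frac{\sigma^2}{\mu L}\Big).$$

For the converse, we treat $s$ as a prescribed vector of upper bounds on the gradient norms.

**Theorem 2.** *Let $\kappa\ge6$, $T\ge n$, $d\ge4n+4$, $R>0$ and $s\in\mathbb R_+^n\setminus\{0\}$. Let $L_1,\dots,L_n\ge0$ have mean $L$, be positive exactly where $s$ is, and satisfy*
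$$\frac{L_i}{nL}\le\min\Big\{\frac12,\ \frac{2s_i}{\|s\|}\Big\}.\tag{7}$$
*There are a point $x_0$ and two finite sums, each satisfying Assumptions 1–3, $\|\nabla f_i(x^*)\|\le s_i$ and $\|x_0-x^*\|\le R$, with the following properties.*

1. *Any sequence of at most $T$ updates (2) from $x_0$ produces the same iterates on both sums. At these iterates, the values and gradients of all components agree.*
2. *The squared distance between the two minimizers is at least $c\min\{R^2,\mathcal E_T(s)\}$.*
3. *On the first sum, every such iterate satisfies $\|x_t-x^*\|^2\ge c\min\{R^2,\mathcal E_T(s)\}$.*

Part 3 applies even to a schedule chosen with full knowledge of the functions.

The construction places the minimizer at the tip of a wedge. Sampling noise moves the iterate sideways, and both walls push it away from the tip, so errors of opposite signs accumulate instead of cancelling. Asymmetric piecewise quadratics play a related role in [13, 17]. We use one wedge per component, with an opening matched to the allocation in (3). A very long step could jump past the tip. We handle this with two copies of the construction, arranged so that a step which overshoots in one copy resets the other.

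To state the minimax result, call a *reweighted gradient method* any randomized rule that performs at most $T$ updates (2) and then outputs an arbitrary point $\hat x$. It may use $\mu$, $(L_i)$, $s$, $R$, and the values and gradients of all components at all its iterates.

Let $\mathcal R_T(s)$ be the infimum, over these methods, of the worst-case value of $\mathbb E\|\hat x-x^*\|^2$. The worst case is over sums and starting points satisfying Assumptions 1–3 with mean smoothness $L$, $\|\nabla f_i(x^*)\|\le s_i$ and $\|x_0-x^*\|\le R$.

**Corollary 2 (minimax rate).** *Let $s\ne0$ be balanced, $\kappa\ge12$, $n\ge3$ and $d\ge4n+4$. For all $T\ge C(n+\kappa)\log(n+\kappa+\mu R/\sigma)$,*
$$c\min\{R^2,\mathcal E_T(s)\}\le\mathcal R_T(s)\le C\min\{R^2,\mathcal E_T(s)\}.$$
*If at least half of the $s_i$ are at least $\sigma/\sqrt n$, the same holds for the smaller class with $L_1=\dots=L_n=L$.*

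The rate has a closed form at both ends of the range of $T$.

**Corollary 3.** *If $T\le\kappa\sum_is_i/\max_is_i$, then*
$$\frac12\cdot\frac{\sigma_*^2}{\mu^2T}\le\mathcal E_T(s)\le\frac{\sigma_*^2}{\mu^2T}.$$
*If $T\ge n\kappa$, then*
$$\frac1{16}\cdot\frac{n\kappa\,\sigma_{2/3}^2}{\mu^2T^2}\le\mathcal E_T(s)\le\frac{n\kappa\,\sigma_{2/3}^2}{\mu^2T^2}.$$
*The upper bounds come from $T_i\propto s_i$ and $T_i\propto s_i^{2/3}$ respectively.*

## 5 Examples

For a constant profile, (3) has the order of the known reshuffling rate. The gains come from uneven profiles.

The synthetic experiment of [8] uses Cauchy residuals, whose sorted magnitudes behave like $s_i=n/i$. For this profile,
$$\sigma^2\asymp n,\qquad\sigma_*^2\asymp\log^2n,\qquad\sigma_{2/3}^2\asymp1.$$
For $n\ge4$ it is balanced and meets the equal-smoothness condition of Corollary 2. After $K\ge\kappa$ epochs, the leading terms of the guarantees on $\mu^2\,\mathbb E\|\hat x-x^*\|^2$ are:

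| Uniform sampling | Best independent sampling | Random reshuffling | Stratified SRG and the lower bound |
|---|---|---|---|
| $1/K$ | $\log^2n/(nK)$ | $\kappa/K^2$ | $\kappa/(nK^2)$ |

The change of exponent can itself be worth a power of $n$. Take $\sqrt n$ entries equal to $n^{3/4}$ and the rest equal to $2$. Then $\sigma_*^2\asymp\sqrt n$ and $\sigma_{2/3}^2\asymp1$. For large $M$, the classical choice $p\propto s$ makes $V_M(s,p)$ larger than its minimum by a factor of order $\sqrt n$.

The equal-smoothness statement needs some condition on the profile. Suppose all $L_i=L$ and fewer than $n/(2\kappa)$ of the $s_i$ are nonzero. The remaining components have a strongly convex sum and share the minimizer $x^*$, so SGD on them converges linearly. We do not determine the rate for every separately prescribed pair $(L_i),(s_i)$. The lower bound also leaves out low dimension, Lipschitz Hessians, mini-batches, momentum and negative steps.

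## References

[1] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS 2013.

[2] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS 2014.

[3] R. Gower et al. SGD: general analysis and improved rates. ICML 2019.

[4] D. Needell, N. Srebro, R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. NeurIPS 2014.

[5] P. Zhao, T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. ICML 2015.

[6] Z. Borsos, A. Krause, K. Levy. Online variance reduction for stochastic optimization. COLT 2018.

[7] A. El Hanchi, D. Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. NeurIPS 2020.

[8] A. El Hanchi, D. Stephens. Stochastic reweighted gradient descent. arXiv:2103.12293. Later version with C. Maddison, ICML 2022.

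[9] D. Nagaraj, P. Jain, P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. ICML 2019.

[10] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS 2020.

[11] Z. Liu. Random reshuffling for smooth convex optimization: dominates stochastic gradient descent. arXiv:2611.07406.

[12] Y. Lu, W. Guo, C. De Sa. GraB: finding provably better data permutations than random reshuffling. NeurIPS 2022.

[13] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML 2023.

[14] K. Mishchenko, A. Khaled, P. Richtárik. Proximal and federated random reshuffling. ICML 2022.

[15] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[16] I. Safran, O. Shamir. How good is SGD with random shuffling? COLT 2020.

[17] S. Rajput, A. Gupta, D. Papailiopoulos. Closing the convergence gap of SGD without replacement. ICML 2020.

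[18] S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: is random optimal? ICLR 2022.

[19] K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.

[20] G. Kitagawa. Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. J. Comput. Graph. Statist., 1996.

[21] Y. Nesterov. Lectures on Convex Optimization. Springer, 2018.

# Supplementary material

## A Standard results

A convex $\Lambda$-smooth function $g$ satisfies, for all $x,y,u$,
$$\|\nabla g(x)-\nabla g(y)\|^2\le2\Lambda\big[g(x)-g(y)-\langle\nabla g(y),x-y\rangle\big],\tag{8}$$
$$\langle\nabla g(u),x-y\rangle\ge g(x)-g(y)-\tfrac\Lambda2\|x-u\|^2.\tag{9}$$
The first inequality is in [21, Theorem 2.1.5]. The second combines convexity between $u$ and $y$ with smoothness between $u$ and $x$.

Let $K$ be a nonempty closed convex set, with projection $P_K$. Then $\frac12\operatorname{dist}(\cdot,K)^2$ is convex and $1$-smooth, with gradient $u-P_Ku$. If $K$ is a cone, then $P_Ku-u$ lies in the dual cone $K^*$.

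**Lemma 5.** *Let $0<\theta\le1$ and $K=\{(y,z)\in\mathbb R^2:|y|\le\theta z\}$. For $u=(y,z)$, let $N(u)=P_Ku-u$, and let $H(u)$ be the $z$-coordinate of $P_Ku$. Then:*

1. *$K\subseteq K^*=\{z\ge\theta|y|\}$, and $N(u)\in K^*$.*
2. *$H(u)\ge\max\{0,z\}$.*
3. *If $z\ge0$, then $N(u)^z\ge\frac\theta2(|y|-\theta z)_+$ and $H(u)\ge\frac12(z+\theta|y|)$.*

*Proof.* The extreme rays of $K$ are $(\pm\theta,1)$, which gives part 1. Part 2 holds because $P_Ku$ and $N(u)$ have nonnegative $z$-coordinates.

For part 3, if $u\in K$ then $H(u)=z\ge\theta|y|$. Otherwise $u$ projects onto an extreme ray, and $H(u)=(z+\theta|y|)/(1+\theta^2)$. Hence $N(u)^z=\theta(|y|-\theta z)/(1+\theta^2)$. ∎

## B Missing proofs

### B.1 Proof of Lemma 2

Let $J_i$ be the initial $\tau$-fraction of $I_i$, and let $\varphi=\sum_i\frac{w_i}{np_i}\mathbf 1_{J_i}$. Then $X_k(\tau)=\varphi(U_k)/M$, so the means add up to $\int_0^1\varphi=\tau\bar w$.

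If $S_k$ denotes the $k$th stratum, then
$$\mathbb E\|X_k(\tau)\|^2=\frac1M\sum_i\frac{\|w_i\|^2}{n^2p_i^2}\,|J_i\cap S_k|.\tag{10}$$
The third claim follows from $|J_i\cap S_k|\le\min\{p_i,1/M\}$.

A stratum contained in some $J_i$ contributes no variance. Each $J_i$ meets at most two of the other strata, in a set of total length at most $\min\{p_i,2/M\}$. Summing (10) over those other strata proves the second claim. ∎

### B.2 Proof of Lemma 3

Put $g_i=f_i/(n\pi_i)$. These functions are convex and $2L$-smooth, and $F=\sum_i\pi_ig_i$. By (8),
$$\big\|(\nabla f_i(x)-\nabla f_i(x^*))_i\big\|_\pi^2=\sum_i\pi_i\|\nabla g_i(x)-\nabla g_i(x^*)\|^2\le4LD.\tag{11}$$
Draw $k$ performs a step on $g_{i_k}$ of size $\eta_k=\delta\pi_{i_k}/(Mp_{i_k})$. Since $p\ge\pi/2$, and index $i$ is drawn $Mp_i$ times on average,
$$\sum_k\eta_k\le2\delta,\qquad\mathbb E\sum_k\eta_k\mathbf 1\{i_k=i\}=\delta\pi_i.\tag{12}$$

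Let $x^{(k)}$ be the point at which draw $k$ is evaluated, and let $\Delta=\sum_k\eta_k\|x^{(k)}-x\|^2$. For any set $S$ of draws, Cauchy–Schwarz and (12) give
$$\Big\|\sum_{l\in S}\eta_l\big(\nabla g_{i_l}(x^{(l)})-\nabla g_{i_l}(x)\big)\Big\|^2\le8L^2\delta\Delta.\tag{13}$$

Apply Lemma 2 with $w_i=\nabla f_i(x)$. Write $V=V_M(w,p)$ and $Z_k=\delta\sum_{l\ne k}X_l(t_k)$. Ties among the $t_k$ have probability zero, so (13) yields
$$\|x^{(k)}-x\|^2\le2\|Z_k\|^2+16L^2\delta\Delta.$$
Multiply by $\eta_k$ and sum. Since $32L^2\delta^2\le\frac12$, we obtain $\Delta\le4\sum_k\eta_k\|Z_k\|^2$.

Now condition on $U_k$. This fixes $\eta_k$ and $\tau=t_k$, and leaves the other draws independent with their original laws. By Lemma 2, $Z_k$ has conditional variance at most $2\delta^2V$. Its conditional mean is $\delta(\tau\nabla F(x)-\bar X)$, where $\bar X$ is the unconditional mean of $X_k(\tau)$ at this fixed $\tau$, and $\|\bar X\|^2\le V$. Therefore $\mathbb E[\|Z_k\|^2\mid U_k]\le2\delta^2G$, and (12) gives
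$$\mathbb E\Delta\le8\delta^3G.\tag{14}$$

Lemma 2 at $\tau=1$, together with (13), also gives
$$\mathbb E\|x^+-x\|^2\le2\delta^2G+16L^2\delta\,\mathbb E\Delta.$$
By (9) and (12),
$$\mathbb E\langle x-x^+,x-x^*\rangle=\mathbb E\sum_k\eta_k\langle\nabla g_{i_k}(x^{(k)}),x-x^*\rangle\ge\delta D-L\,\mathbb E\Delta.$$
Expanding the square,
$$\mathbb E\|x^+-x^*\|^2\le\|x-x^*\|^2-2\delta D+2\delta^2G+(2L+16L^2\delta)\,\mathbb E\Delta.$$
By (14) and $L\delta\le1/32$, the last term is at most $\delta^2G$. ∎

### B.3 Proof of Lemma 4

Fix $i$. The events "draw $k$ records a norm for $i$" are independent, and their probabilities sum to $\nu$. So the probability that nothing is recorded for $i$ is at most $e^{-\nu}\le1-\nu/2$.

A norm recorded at $x^{(k)}$ differs from $s_i$ by at most $\|\nabla f_i(x^{(k)})-\nabla f_i(x^*)\|$. Bound the squared error of the last record by the sum over all records. The coins do not affect the iterates of the current block, so
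$$\mathbb E[E^+]\le\Big(1-\frac\nu2\Big)E+\frac\nu\delta\,\mathbb E\sum_k\eta_k\|\nabla g_{i_k}(x^{(k)})-\nabla g_{i_k}(x^*)\|^2.$$
Add and subtract $\nabla g_{i_k}(x)$. By (11) and (12), the last expectation is at most $8L\delta D+8L^2\,\mathbb E\Delta$. Now use (14). ∎

### B.4 Proof of Theorem 1

We have $\|\nabla f_i(x)\|\le a_i+|a_i-s_i|+\|\nabla f_i(x)-\nabla f_i(x^*)\|$. By (6) and (11),
$$V\le3V_M(a,p)+6E+24LD.$$
Proposition 2 and $\|\nabla F(x)\|^2\le2LD$ then give
$$G\le384\,\mathcal V_M(s)+204E+50LD.$$
Since $\nu/(16\mu L)=\delta/(16L)=2^{12}\delta^2$, Lemmas 3 and 4 imply
$$\mathbb E\Psi^+\le\Psi-\tfrac32\delta D-2^{11}\delta^2E+4\delta^2G\le\Psi-\delta D-2^{10}\delta^2E+1536\,\delta^2\mathcal V_M(s).$$
Finally, $\delta D\ge\frac\nu2\|x-x^*\|^2$ and $2^{10}\delta^2E=\frac\nu4\cdot\frac E{16\mu L}$. ∎

### B.5 Proof of Corollary 1

Each of the two phases takes at most $T/2$ steps. By Theorem 1, a stage with block size $M$ multiplies $\mathbb E\Psi$ by at most $e^{-3}<1/8$ and adds at most $6144(\delta/\mu)\mathcal V_M(s)$.

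The final block size $\bar M$ exceeds $T/(8B)\ge cT/\kappa$. The stage $j$ places before the last has block size at least $2^{-j}\bar M$. Since $\mathcal V_{M/u}\le u^2\mathcal V_M$ for $u\ge1$, the added terms contribute at most
$$6144\,\frac\delta\mu\sum_{j\ge0}8^{-j}4^j\,\mathcal V_{\bar M}(s)\le\frac{C}{\mu L}\mathcal V_{T/\kappa}(s)=C\,\mathcal E_T(s).$$
There are at least $cT/(n+\kappa)$ stages, and initially $E=\|s\|_\pi^2\le2\sigma^2$. This gives the exponential term. ∎

### B.6 Proof of Corollary 2

*Upper bound.* Both $\mathcal E_T$ and $\sigma$ are nondecreasing in each $s_i$, so Corollary 1 applies throughout the class. For $T\ge\kappa$, the inequalities $T_i\le T$ give $\mathcal E_T(s)\ge\kappa\sigma^2/(\mu^2nT^2)$. The condition on $T$ therefore makes the exponential term at most $\mathcal E_T(s)$. If $R^2<\mathcal E_T(s)$, output $x_0$ instead.

*Lower bound.* Take $L_i=nLs_i/\sum_js_j$. Condition (7) holds because $s$ is balanced and $\|s\|\le\sum_js_j$. By part 1 of Theorem 2, the output of any method has the same law on the two sums. If their minimizers are $x^*$ and $x'$, then
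$$\|\hat x-x^*\|^2+\|\hat x-x'\|^2\ge\tfrac12\|x^*-x'\|^2.$$
Part 2 completes the argument.

*Equal smoothness.* Let $A$ index the $\lceil n/2\rceil$ largest entries of $s$, and let $s'$ equal $s$ on $A$ and zero elsewhere. Apply Theorem 2 to $s'$ with mean smoothness $L/2$, spread equally over $A$. Every component is then $L$-smooth. Condition (7) holds because $1/|A|\le\min\{1/2,2/n\}$ and $s_i\ge\|s\|/n$ on $A$.

It remains to compare the rates. Pair each index outside $A$ with a distinct index in $A$, and split each $T_i$ equally within its pair. This shows $\mathcal E_T(s)\le8\mathcal E_T(s')$. Halving $\kappa$ changes (3) by at most a factor of two. ∎

### B.7 Proof of Corollary 3

Use (5) and Lemma 1 with $a=s$ and $M=T/\kappa$.

In the first case, $\lambda=\sum_is_i/M\ge\max_is_i$ solves (4). Hence $\lambda^2M/n^2=\sigma_*^2/M$.

In the second case, $M\ge n$. Summing $(s_i/\lambda)^{2/3}\le m_i+1$ gives $\lambda^{-2/3}\sum_is_i^{2/3}\le2M$. Hence $\mathcal V_M(s)\ge n\sigma_{2/3}^2/(16M^2)$. For the upper bound, take $p_i\propto s_i^{2/3}$ and use $\psi(u)\le u^{-2}$. ∎

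## C Proof of Theorem 2

Dividing the functions and $s$ by $\mu$, we may assume $\mu=1$ and $L=\kappa$. Put $\alpha_i=L_i/(nL)$.

If $s_i=0$, set $f_i=0$. Steps on these indices do nothing, so we discard them. For the other indices we take $f_i=n\alpha_ig_i$, with $g_i$ convex and $\kappa$-smooth. Then $F=\sum_i\alpha_ig_i$. Step sizes are arbitrary, so after rescaling them the updates read $x_{k+1}=x_k-\gamma_k\nabla g_{i_k}(x_k)$.

### C.1 The first sum

**Scales.** Let $\phi(u)=\min\{1/u,\kappa/u^2\}=\psi(u/\kappa)/\kappa$. Apply Lemma 1 with $a=s$ and $M=T/\kappa$, and set
$$T_j=\kappa m_j,\qquad b_j=\frac{s_j}{15n},\qquad r_j=b_j\sqrt{\phi(T_j)},\qquad Q=\sum_{j\ge1}r_j^2.$$
Then
$$\sum_{j\ge1}T_j=T,\qquad r_j^2=QT_j/T,\qquad Q\ge\mathcal E_T(s)/225.\tag{15}$$
Let $b_0=\|s\|/(15n)$, so that $b_0^2=\sum_{j\ge1}b_j^2$. Define $T_0$ and $r_0$ by $r_0^2=b_0^2\phi(T_0)=Q/4$, and let
$$J=\{j\ge1:\ 1/4\le T_j\le T_0\}.$$
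The indices with $T_j<1/4$ contribute at most $Q/4$ to $Q$, by (15) and $T\ge n$. Those with $T_j>T_0$ contribute at most $b_0^2\phi(T_0)=Q/4$. Thus
$$\sum_{j\in J}r_j^2\ge Q/2.\tag{16}$$
In particular $J$ is nonempty, so $T_0\ge1/4$ and $Q\le16b_0^2$.

For $j\in J\cup\{0\}$, set $h_j=1/(192T_j)$ and $\theta_j=\sqrt{\max\{h_j,1/\kappa\}}\le1$. Then
$$b_jh_j/\theta_j=b_j\sqrt{\phi(192T_j)}\ge r_j/192.\tag{17}$$

**Groups.** Split the indices into sets $A_1,A_2$, each of $\alpha$-mass between $1/3$ and $2/3$. This is possible because every $\alpha_i\le1/2$: either one index has mass at least $1/3$, or we add indices until the mass first reaches $1/3$. Put $\mu_\iota=1/\alpha(A_\iota)\in[3/2,3]$ for $\iota=1,2$.

**Functions.** The variable $x=(x^1,x^2)$ consists of two copies. Each copy has one plane $(y^{\iota,j},z^{\iota,j})$ for every $j\in J\cup\{0\}$. This uses at most $4n+4$ coordinates. On any surplus coordinates, every $g_i$ gets the term $\frac12\|\cdot\|^2$; these coordinates start and remain at zero, and we ignore them.

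Let $\mathcal K$ be the product of the wedges $\{|y^{\iota,j}|\le\theta_jz^{\iota,j}\}$. For $i\in A_\iota$, define
$$g_i(x)=\frac\kappa4\operatorname{dist}(x,\mathcal K)^2+\frac{\mu_\iota}2\|x^\iota\|^2+\sum_{j\in J\cup\{0\}}v_{ij}\,(y^{1,j}+y^{2,j}),$$
where
$$v_{i0}=(-1)^\iota\,\frac{\mu_\iota b_0}3,\qquad v_{ij}=b_j\Big(\frac{\mathbf 1\{i=j\}}{\alpha_j}-1\Big)\quad(j\in J).$$
Each $g_i$ is convex, with smoothness constant at most $\kappa/2+3\le\kappa$. Since $\sum_i\alpha_iv_{ij}=0$ for every $j$,
$$F(x)=\frac\kappa4\operatorname{dist}(x,\mathcal K)^2+\frac12\|x\|^2,\qquad x^*=0.$$
Note that $b_0/2\le|v_{i0}|\le b_0$. By (7),
$$\|\nabla f_i(0)\|\le\sqrt2\,n\alpha_i\Big(\frac{b_i}{\alpha_i}+2b_0\Big)\le\frac{\sqrt2}3s_i\le\frac{s_i}2.\tag{18}$$

Let $e$ be the unit vector whose $y$-coordinates vanish and whose $z^{\iota,j}$-coordinates are positive and proportional to $r_j$. Start at $x_0=Re$. Put
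$$c_1=\frac1{112\cdot128\cdot192},\qquad\varrho=\frac18\min\{R,c_1\sqrt Q\}.$$
We will prove that every trajectory satisfies
$$\langle e,P_{\mathcal K}x_t\rangle\ge\varrho\qquad(0\le t\le T).\tag{19}$$
Every plane contributes a nonnegative amount to this inner product, so it suffices to examine one copy. Fix a trajectory and a time $t$.

### C.2 Choosing a copy

In plane $(\iota,j)$, with $N$ as in Lemma 5, the update of $u=(y,z)$ is
$$u_{k+1}=\beta_ku_k+w_k-\gamma_k(v_{i_kj},0),\tag{20}$$
where
$$\beta_k=1-\gamma_k\mu_\iota\mathbf 1\{i_k\in A_\iota\},\qquad w_k=\frac{\gamma_k\kappa}2N(u_k).$$
Call a step *reversing* if $\beta_k<0$ in one of the two copies.

*If no step before $t$ is reversing,* choose copy 1 and put $k_0=0$.

*Otherwise,* let $k_0$ be the last reversing step before $t$, and choose the copy $\iota$ with $i_{k_0}\notin A_\iota$. In this copy $\beta_{k_0}=1$. Also $\gamma_{k_0}>1/3$, so $\gamma_{k_0}\kappa/2\ge1$. In each of its planes, wherever $u_{k_0}$ lies, Lemma 5 gives
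$$u_{k_0}+w_{k_0}=P_Ku_{k_0}+\Big(\frac{\gamma_{k_0}\kappa}2-1\Big)N(u_{k_0})\in K^*.$$
Rename this vector $w_{k_0}$ and replace $u_{k_0}$ by $0$. This preserves (20) and all later iterates.

In both cases, induction and Lemma 5 show that in every plane of the chosen copy, $z_k\ge0$ for $k_0\le k\le t$. Moreover, for $k_0\le k<t$,
$$0\le\beta_k\le1,\qquad w_k^z\ge\theta_j|w_k^y|,\qquad w_k^z\ge\frac{\gamma_k\kappa\theta_j}4\,\xi_k,\tag{21}$$
where $\xi_k=(|y_k|-\theta_jz_k)_+$.

Define discount factors and a discounted clock, common to all these planes:
$$q_k=\prod_{l=k}^{t-1}\beta_l,\qquad\omega_k=\gamma_kq_{k+1},\qquad\tau_k=\sum_{l=k_0}^{k-1}\omega_l,\qquad\Omega=\tau_t.$$
Step $k$ occupies the time interval $[\tau_k,\tau_{k+1})$. Since $\beta_k\ge1-3\gamma_k$, we have $\omega_k\ge(q_{k+1}-q_k)/3$. There are three cases.

- If a reversing step exists, then $\Omega\ge q_{k_0+1}/3+(1-q_{k_0+1})/3=1/3$.
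- If none exists and $q_0\le1/2$, then $\Omega\ge1/6$.
- If none exists and $q_0>1/2$, then $H(u_t)\ge z_t\ge z_0/2$ in every plane of copy 1. Hence $\langle e,P_{\mathcal K}x_t\rangle\ge R/4$, and (19) holds.

We may therefore assume $\Omega\ge1/6$.

### C.3 Noise raises the iterate

Let
$$S_j(\tau,h)=\sum_{k:\ \tau<\tau_{k+1}\le\tau+h}\omega_kv_{i_kj}$$
be the discounted noise of the steps that end in $(\tau,\tau+h]$. Let $H_j$ be the value of $H(u_t)$ in plane $j$ of the chosen copy.

**Lemma 6.** *For $0<h\le\theta_j^2$,*
$$\int_0^\Omega|S_j(\tau,h)|\,d\tau\le112\,\Omega\,\theta_jH_j.$$

*Proof.* Write $\theta=\theta_j$. Multiplying (20) by $q_{k+1}$ gives
$$q_{k+1}u_{k+1}=q_ku_k+q_{k+1}w_k-\omega_k(v_{i_kj},0).\tag{22}$$
The $z$-coordinate of (22) shows that $q_kz_k\le z_t$ and $\sum_kq_{k+1}w_k^z\le z_t$. By (21) and $\kappa\theta^2\ge1$,
$$\sum_kq_{k+1}|w_k^y|\le\frac{z_t}\theta,\qquad\sum_k\omega_k\xi_k\le\frac{4z_t}{\kappa\theta}\le4\theta z_t.$$

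Let $Y(\tau)=q_ky_k$ on $[\tau_k,\tau_{k+1})$, and $Y(\tau)=y_t$ for $\tau\ge\Omega$. Since $q_k|y_k|\le\theta z_t+\xi_k$,
$$\int_0^\Omega|Y(\tau)|\,d\tau\le(\Omega+4)\theta z_t.$$
The $y$-coordinate of (22) gives
$$S_j(\tau,h)=Y(\tau)-Y(\tau+h)+\sum_{k:\ \tau<\tau_{k+1}\le\tau+h}q_{k+1}w_k^y.$$
Each $k$ appears in the last sum for a set of $\tau$ of measure at most $h$. Therefore
$$\int_0^\Omega|S_j|\,d\tau\le2(\Omega+4)\theta z_t+h|y_t|+\frac{hz_t}\theta\le(2\Omega+9)\,\theta\,(z_t+\theta|y_t|).$$
Now use $2\Omega+9\le56\Omega$ and part 3 of Lemma 5. ∎

### C.4 No schedule avoids the noise

Call step $k$ *long* if $\omega_k>h_0/2$.

**Case 1: long steps occupy at least $\Omega/4$ of the clock.** Use plane $0$ with $h=h_0/8$.

For a long step $k$, the interval $[\tau_{k+1}-h,\tau_{k+1})$ lies within that step. For $\tau$ in this interval, $S_0(\tau,h)$ consists of step $k$ and of later steps with total weight at most $h\le\omega_k/4$. Hence
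$$|S_0(\tau,h)|\ge\omega_kb_0/2-hb_0\ge\omega_kb_0/4.$$
These intervals are disjoint, so $\int_0^\Omega|S_0|\,d\tau\ge b_0h_0\Omega/128$. Lemma 6 and (17) give $H_0\ge c_1r_0$. Thus $r_0H_0\ge c_1Q/4$.

**Case 2: long steps occupy less than $\Omega/4$.** Let $J'$ be the set of $j\in J$ that the trajectory uses at most $4T_j$ times. The values $T_j$ for $j\in J\setminus J'$ sum to at most $T/4$. By (15) and (16),
$$\sum_{j\in J'}r_j^2\ge Q/4.$$

Fix $j\in J'$. Remove from $[0,\Omega)$ those $\tau$ for which one of the following holds:

- $\tau+h_j\ge\Omega$, which removes measure at most $h_j\le1/48$;
- a step with index $j$ ends in $(\tau,\tau+h_j]$, which removes at most $4T_jh_j=1/48$;
- $\tau+h_j$ lies in a long step, which removes at most $\Omega/4$.

Since $\Omega\ge1/6$, a set of measure at least $\Omega/2$ remains.

For a remaining $\tau$, the step in progress at time $\tau+h_j$ began no earlier than $\tau+h_j-h_0/2$. The step in progress at time $\tau$ began no later than $\tau$. As $h_0\le h_j$, the steps ending in $(\tau,\tau+h_j]$ have total weight at least $h_j/2$. All of them have $v_{i_kj}=-b_j$. Therefore
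$$\int_0^\Omega|S_j(\tau,h_j)|\,d\tau\ge b_jh_j\Omega/4.$$
Lemma 6 and (17) give $H_j\ge c_1r_j$. Thus $\sum_{j\in J'}r_jH_j\ge c_1Q/4$.

In both cases $\sum_jr_jH_j\ge c_1Q/4$. The normalizing constant of $e$ is
$$\Big(2\sum_{j\in J\cup\{0\}}r_j^2\Big)^{1/2}\le2\sqrt Q.$$
Hence $\langle e,P_{\mathcal K}x_t\rangle\ge c_1\sqrt Q/8$, which proves (19).

Since $\|x_t\|\ge\|P_{\mathcal K}x_t\|\ge\varrho$, part 3 of the theorem follows from (15).

### C.5 The second sum

Define $g_i'$ and $f_i'$ in the same way, with $\mathcal K$ replaced by
$$\mathcal K'=\mathcal K\cap\{x:\langle e,x\rangle\ge\varrho\}.$$
Assumptions 1–3 still hold with the same constants.

By (19), every iterate on the first sum has $P_{\mathcal K}x_t\in\mathcal K'$, so $P_{\mathcal K'}x_t=P_{\mathcal K}x_t$. All component values and gradients therefore agree at $x_t$. Induction on $t$ proves part 1.

The point $\varrho e$ belongs to $\mathcal K'$, and it is the projection onto $\mathcal K'$ of every point $\zeta e$ with $\zeta\le\varrho$. Setting the gradient to zero shows that the new minimizer is
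$$x'=\frac\kappa{\kappa+2}\,\varrho\,e.$$
Thus $\|x'\|\ge3\varrho/4$, which proves part 2, and $\|x_0-x'\|\le R$.

It remains to check the profile. For $i\in A_\iota$, the vector $\nabla g_i'(x')-\nabla g_i(0)$ equals $(\mu_\iota-1)x'$ on copy $\iota$ and $-x'$ on the other copy. Its norm is at most $2\varrho\le\sqrt Q/4\le b_0$. By (18) and (7),
$$\|\nabla f_i'(x')\|\le\frac{s_i}2+n\alpha_ib_0\le\frac{s_i}2+\frac{2s_i}{15}\le s_i.\qquad∎$$
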